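# The Attainable Spectra of a Clamped Plate of Variable Thickness, and Their Least Weight

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper characterizes the spectra of clamped Kirchhoff plates on a given bounded connected Lipschitz domain $\Omega$, when the thickness is at least 1 and has no upper bound. A nondecreasing sequence of positive numbers $\mu_k$ is the complete spectrum of a nonuniform plate of integrable thickness if and only if $\liminf \mu_k/k^2>(4\pi/|\Omega|)^2$. Any finite list of lowest eigenvalues, with any multiplicities, is realized by a smooth thickness. In both cases the infimum of the weight is the value of a finite dimensional problem in point masses. The proofs rest on a description of all limits of plates of bounded weight: every closed quadratic energy above that of the uniform plate occurs, local or not.

## 1. Introduction

A designer who places constraints on natural frequencies needs to know which frequencies can be obtained, and at what weight. Wardi and Polak [W1] gave an algorithm for weight minimization under such a constraint, with a lower bound, but no upper bound, on the thickness. They met two difficulties. Eigenvalues may be multiple, and their Assumption 4.1 postulates a bound on the size of the lowest cluster. Also, sequences of designs need not have accumulation points. They mention relaxed controls as a remedy for this, but use instead the minimizing sequences of [P1]. Their analysis is written for a beam and is meant to cover plates as well. For plates, the attainable multiplicities, the relaxed designs and the optimal values remain to be found.

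The spectra of beams and membranes are subject to strong restrictions. A clamped beam has only simple eigenvalues [G1], and nodal arguments bound the multiplicities of a membrane [C3]. The fundamental eigenvalue of a clamped annular plate can be multiple [C4]. Colin de Verdière [C5] prescribed any finite part of the Laplace spectrum by varying the metric, in dimension at least three. We know of no such result for the thickness of a plate, nor of a characterization of its complete spectra.

It has long been recognized that thin tall ribs add stiffness at almost no weight [C2, R1]. Relaxations for uniformly bounded thickness appear in [B2, M1]. Briane and Casado-Díaz [B4] proved that limits of plates are local when the rigidities are bounded in $L^1$, and showed that their compactness result fails without this bound. Equicoercive second order scalar energies in the plane have local limits even with no upper bound [B3]. In three dimensional elasticity, by contrast, Camar-Eddine and Seppecher [C1] obtained every nonnegative lower semicontinuous quadratic energy that vanishes on rigid motions. Planar spring networks are treated in [G2].

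This paper answers the questions above for the clamped plate, with thickness bounded only from below. Theorem 4.1 identifies the relaxed designs. Theorem 4.2 prescribes finitely many eigenvalues exactly and finds the infimal weight. Theorem 4.3 does the same for the entire spectrum. The main new device is a chain of tiny stiff bodies which imposes one linear constraint between distant points of the plate and, in the limit, has no other effect.

Three ideas are borrowed. Building a general energy from rank one pieces associated with balanced point loads follows [C1, G2]. The passage from constraints to springs is a concrete form of Halmos' observation that projections are weakly dense among positive contractions [H1]. Exact multiplicities are obtained by the stability argument of [C5, C6].

## 2. Formulation of the Design Problem

Let $\Omega\subset\mathbb R^2$ be a bounded connected open set with Lipschitz boundary, and let $V=H_0^2(\Omega)$. Fix a Poisson ratio $\nu\in(-1,1)$. The form $Q(X,Y)=(1-\nu)X:Y+\nu\operatorname{tr}X\operatorname{tr}Y$ is positive definite on symmetric $2\times2$ matrices. We choose units in which the material constants and the minimum thickness equal 1, and set

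$$a_h(y,v)=\int_\Omega h^3Q(\nabla^2y,\nabla^2v)\,dx,\qquad b_h(y,v)=\int_\Omega hyv\,dx,\qquad f(h)=\int_\Omega h\,dx. \tag{2.1}$$

We write $a_h(v)$ for $a_h(v,v)$ and use the inner product $\langle\cdot,\cdot\rangle=a_1$ on $V$, with norm $\|\cdot\|$. The space $V$ embeds in $C^{0,1/2}(\bar\Omega)$, and hence compactly in $C(\bar\Omega)$.

A *design* is a function $h\in L^1(\Omega)$ with $h\ge1$. Its *weight* is $f(h)$. It is *nonuniform* unless $h=1$ almost everywhere. The smooth designs that we construct belong to

$$\mathcal H=\{1+g \mid g\in C_c^\infty(\Omega),\ g\ge0\}.$$

For $h\in\mathcal H$, let $D(h)=\Omega\setminus\operatorname{supp}(h-1)$.

The space $V_h=\{v\in V\mid a_h(v)<\infty\}$ is a Hilbert space under $a_h$, and it equals $V$ when $h$ is bounded. The eigenvalue problem is

$$y\in V_h\setminus\{0\},\qquad a_h(y,v)=\lambda b_h(y,v)\quad\forall v\in V_h. \tag{2.2}$$

Its eigenvalues $\lambda^1(h)\le\lambda^2(h)\le\cdots$ are given by the min-max principle. In particular, $\lambda^k(1)$ denotes the $k$th eigenvalue of the uniform plate.

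**Definition 2.1:** A design $h$ *has spectrum* $(\mu_k)_{k\ge1}$ if $\lambda^k(h)=\mu_k$ for all $k$ and the eigenfunctions of (2.2) span a dense subspace of $L^2(\Omega,h\,dx)$. □

Given $0<\mu_1\le\dots\le\mu_N$, the design problem is

$$\inf\{f(h)\mid h\text{ is a design},\ \lambda^k(h)=\mu_k,\ k=1,\dots,N\}. \tag{2.3}$$

The infimal weight under any system of inequalities on $\lambda^1,\dots,\lambda^N$ is obtained by minimizing the value of (2.3) over the permitted $\mu$.

Throughout, $s\in[1,3)$ is fixed but arbitrary, and $\|\cdot\|_s$ is the norm of $L^s(\Omega)$.

## 3. Relaxed Designs: A Summary

By an *energy* we mean a lower semicontinuous quadratic form $q:V\to[0,\infty]$ with $q(v)\ge\|v\|^2$. Its *flexibility* is the self-adjoint operator $G$ on $V$, with $0\le G\le I$, defined by

$$\langle Gu,u\rangle=\sup_{v\in V}\{2\langle u,v\rangle-q(v)\}. \tag{3.1}$$

Thus $Gu$ is the static deflection under the load $\langle u,\cdot\rangle$. We write $G_h$ for the flexibility of $a_h$. For bounded $h$, $G_h=A_h^{-1}$, where $\langle A_hy,v\rangle=a_h(y,v)$. If $W\subset V$ is a closed subspace, $G_{h,W}$ is the flexibility of the energy equal to $a_h$ on $W$ and to $\infty$ elsewhere. Finally, $(u\otimes u')v=\langle u',v\rangle u$.

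**Definition 3.1:** A *relaxed design* is a pair $(G,m)$, where $G$ is a self-adjoint operator on $V$ with $0\le G\le I$, and $m\ge dx$ is a finite Borel measure on $\bar\Omega$. Its weight is $m(\bar\Omega)$. Relaxed designs converge when the operators converge weakly and the measures converge weak\*. A design $h$ is identified with $(G_h,h\,dx)$. □

Define $B_m$ by $\langle B_my,v\rangle=\int yv\,dm$. This operator is compact, positive and injective. Put

$$K(G,m)=B_m^{1/2}GB_m^{1/2}, \tag{3.2}$$

and let $\lambda^k(G,m)\in(0,\infty]$ be the reciprocal of the $k$th largest eigenvalue of $K(G,m)$.

For a design $h$ we write $B_h$ and $K(h)$. Equation (2.2) says that $y=\lambda G_hB_hy$. The map $y\mapsto B_h^{1/2}y$ therefore takes the eigenfunctions of (2.2) onto the eigenvectors of $K(h)$ with nonzero eigenvalue, and takes the inner product $b_h$ to $\langle\cdot,\cdot\rangle$. So the two definitions of $\lambda^k(h)$ agree. The numbers $\lambda^k(I,m)$ are the eigenvalues of the uniform plate when it carries the additional mass $m-dx$.

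**Proposition 3.1:** a) The relaxed designs of weight at most $t$ form a convex, compact, metrizable set.

b) The map $K$ is continuous from this set into the operator norm. Hence so are the eigenvalues $\lambda^k$ and, wherever $\lambda^N<\lambda^{N+1}$, the spectral projection of $K$ belonging to $\lambda^1,\dots,\lambda^N$. □

Part a) is standard, since $V$ is separable. For b), the products $yv$ with $\|y\|,\|v\|\le1$ form a precompact subset of $C(\bar\Omega)$. Weak\* convergence of the measures thus gives norm convergence of $B_m$ and of $B_m^{1/2}$. Compactness of $B_m^{1/2}$ then turns weak convergence of $G$ into norm convergence of $K$.

The next fact is the usual Γ-convergence criterion [D1]. It follows from (3.1) and polarization, because the maximizers in (3.1) are bounded.

**Proposition 3.2:** Let $q_n,q$ be energies with flexibilities $G_n,G$. Suppose that

(i) $q(v)\le\liminf q_n(v_n)$ whenever $v_n\rightharpoonup v$ along a subsequence;

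(ii) every $v$ is the weak limit of a sequence $v_n$ with $\limsup q_n(v_n)\le q(v)$.

Then $G_n\to G$ weakly. □

We also need Weyl's formula for rough coefficients, in the following special case.

**Theorem 3.1 (Birman and Solomyak [B1]):** Let $D\subset\mathbb R^2$ be bounded and open. Let $\sigma\in L^\infty(D)$ and $b\in L^1(D)$, with $\sigma,b\ge1$. The eigenvalues $\Lambda^k$ of the quotient $\int_D\sigma Q(\nabla^2v,\nabla^2v)\,dx\big/\int_Dbv^2dx$ on $H_0^2(D)$ satisfy

$$\lim_{k\to\infty}\frac{\Lambda^k}{k^2}=\Big(\frac{4\pi}{\int_D(b/\sigma)^{1/2}dx}\Big)^2. \tag{3.3}$$

□

When $\sigma=b=1$ we denote these eigenvalues by $\Lambda^k(D)$.

## 4. The Construction

The propositions and theorems of this section are proved in the Appendix.

A *balanced load* is a finite sum $\ell=\sum\alpha_i\delta_{x_i}$, with $x_i\in\Omega$, which annihilates affine functions. Balanced loads are dense in the dual $V'$. Indeed, a function annihilated by all of them coincides with its affine interpolant at three fixed noncollinear points, and the only affine function in $V$ is zero.

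Our first step is to impose the constraint $\ell(v)=0$ and nothing else. A continuous rib will not do, because it resists bending along its whole length. Two stiff bodies that nearly touch, however, transmit a transverse force much more effectively than a moment. We place bodies of size $r$ along a curve, joined in this way, and arrange that they balance $\ell$ through internal forces of size $r^{-2}$. Because these forces are so large, displacements of the joints of size $r^2$ suffice to fit the chain to any smooth deflection with $\ell(v)=0$.

**Proposition 4.1:** Let $W$ be the common kernel in $V$ of finitely many balanced loads. There exist a compact set $\Gamma\subset\Omega$ of area zero and functions $0\le g_n\in C_c^\infty(\Omega)$, supported within distance $1/n$ of $\Gamma$, such that $\|g_n\|_s\to0$ and

$$G_{h_n+g_n}\to G_{h,W}\quad\text{weakly}$$

whenever $h_n,h\in\mathcal H$ and $h_n\to h$ uniformly. □

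Next we turn constraints into springs, by tying the load to a deformation of a very small disk. The thickness of the disk adjusts the spring constant continuously.

**Proposition 4.2:** Let $h\in\mathcal H$ and $u_1,\dots,u_J\in V$. For $\theta\in[1,3]^J$, put $G^\theta=(A_h+\sum_j\theta_j\,u_j\otimes u_j)^{-1}$.

a) There are subspaces $W_n$, each the common kernel of $J$ balanced loads, such that $G_{h,W_n}\to G^{(1,\dots,1)}$ weakly.

b) There are maps $\theta\mapsto h_n^\theta\in\mathcal H$, continuous into $L^\infty(\Omega)$, such that $h_n^\theta\ge h$ and, uniformly in $\theta$, $\|h_n^\theta-h\|_s\to0$ and $G_{h_n^\theta}\to G^\theta$ weakly. □

These two results identify the relaxation of the design space.

**Theorem 4.1:** Every sequence of designs of bounded weight has a subsequence converging to a relaxed design. Conversely, every relaxed design $(G,m)$ is the limit of a sequence $h_n\in\mathcal H$. If $m=dx$, the sequence can be chosen so that $\|h_n-1\|_s\to0$. □

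Stiffness and mass thus become independent in the limit. For example, $\|v\|^2+(v(x_1)-v(x_2))^2$ is a limit of plate energies with vanishing added weight, for any two points $x_1,x_2\in\Omega$. By [B4], such nonlocal limits cannot arise from thicknesses bounded in $L^3$.

We now pass from approximation to exact realization. For $0<\mu_1\le\dots\le\mu_N$, define

$$w(\mu_1,\dots,\mu_N)=\min\{m(\bar\Omega)\mid m\ge dx,\ \lambda^k(I,m)\le\mu_k,\ k=1,\dots,N\}. \tag{4.1}$$

The measure $t\,dx$ is feasible for large $t$, and the minimum exists by Proposition 3.1. Clearly $w=|\Omega|$ if and only if $\mu_k\ge\lambda^k(1)$ for all $k\le N$.

**Theorem 4.2:** Let $0<\mu_1\le\dots\le\mu_N$.

a) For every $\varepsilon>0$ there is an $h\in\mathcal H$ such that

$$\lambda^k(h)=\mu_k\ \ (k\le N),\qquad \lambda^{N+1}(h)>\mu_N,\qquad f(h)<w(\mu_1,\dots,\mu_N)+\varepsilon.$$

b) The value of (2.3) is $w(\mu_1,\dots,\mu_N)$.

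c) Problem (4.1) has a minimizer equal to $dx$ plus at most $N(N+1)/2$ point masses. □

**Remark:** For every $N$ and every $\bar\lambda>0$, some smooth plate on $\Omega$ has fundamental eigenvalue $\bar\lambda$ with multiplicity exactly $N$. Such plates can have weight arbitrarily close to $|\Omega|$ if and only if $\bar\lambda\ge\lambda^N(1)$. In particular, the plate version of the problem in [W1] has sequences of feasible designs whose weights tend to the infimum and whose fundamental multiplicities tend to infinity. The bound in Assumption 4.1 of [W1] therefore cannot be deduced from feasibility and near optimality. □

Our main result concerns the entire spectrum.

**Theorem 4.3:** Let $0<\mu_1\le\mu_2\le\cdots$ be an infinite sequence.

a) There is a nonuniform design with spectrum $(\mu_k)$ if and only if

$$\liminf_{k\to\infty}\frac{\mu_k}{k^2}>\Big(\frac{4\pi}{|\Omega|}\Big)^2. \tag{4.2}$$

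b) Suppose that (4.2) holds, and choose $N\ge1$ such that $\mu_k\ge\lambda^k(1)$ for all $k>N$. Then the infimum of the weights of the designs with spectrum $(\mu_k)$ is $w(\mu_1,\dots,\mu_N)$. The infimum is the same over designs in $L^s(\Omega)$. □

An $N$ as in b) exists by (3.3). Multiplying the thickness by $c$ multiplies all eigenvalues by $c^2$, so we obtain the following.

**Corollary 4.1:** A nondecreasing sequence of positive numbers $\mu_k$ is the spectrum of a clamped plate on $\Omega$, whose thickness is integrable and has some positive lower bound, if and only if $\inf_k\mu_k/k^2>0$. □

**Remark:** The restriction $s<3$ is sharp, because $h\in L^3$ implies $\lambda^k(h)=O(k^2)$. To see this, divide a fixed square in $\Omega$ into $j^2$ equal squares, with $2k\le j^2\le8k$. On at least half of them, the mean of $h^3$ is at most twice its mean on the large square. Rescaled copies of one bump function, placed on these squares, have Rayleigh quotients $O(j^4)$. □

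## 5. Conclusion

For clamped plates with thickness bounded only from below, the Weyl bound (4.2) is the only restriction on the spectrum of a nonuniform design. Raising eigenvalues costs arbitrarily little weight. The cost of lowering them is found by placing finitely many point masses on the uniform plate.

These are statements about the Kirchhoff model with the design constraint used in [W1]. The designs have tall, narrow features, and we do not claim that they approximate three dimensional elasticity. Our sequences are in general unbounded in $L^\infty$, unlike the minimizing sequences considered in [W1]. We have not determined the attainable spectra under a fixed upper bound on the thickness.

## Appendix A: Proofs

### A1. Proof of Proposition 4.1

We use the notation $a_g$ of (2.1) for any bounded $g\ge0$.

**Fact A1.1:** Let $\ell_1,\dots,\ell_J$ be balanced loads with common kernel $W$. There is a compact set $\Gamma\subset\Omega$ of area zero with the following property. For every $\varepsilon>0$ and every finite set $Y\subset W$, there is a function $0\le g\in C_c^\infty(\Omega)$, supported within distance $\varepsilon$ of $\Gamma$, such that $\|g\|_s\le\varepsilon$ and

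(i) $|\ell_j(v)|^2\le\varepsilon(\|v\|^2+a_g(v))$ for all $v\in V$ and all $j$;

(ii) for each $y\in Y$ there is a $\tilde y\in V$ with $\|\tilde y-y\|^2+a_g(\tilde y)\le\varepsilon$. □

We first deduce the proposition. Let $g_n$ correspond to $\varepsilon=1/n$ and to the first $n$ terms of a dense sequence in $W$. We check the hypotheses of Proposition 3.2.

Suppose that $v_n\rightharpoonup v$ and that $a_{h_n+g_n}(v_n)$ is bounded. By (i), $v\in W$. Moreover $a_{h_n+g_n}(v_n)\ge a_h(v_n)+o(1)$, so the lower limit is at least $a_h(v)$.

Conversely, for $v\in W$, (ii) gives $v_n\to v$ strongly with $a_{g_n}(v_n)\to0$. For each $t>0$ there is a constant $C_t$ such that $(h_n+g_n)^3\le(1+t)h_n^3+C_tg_n^3$. Hence $\limsup a_{h_n+g_n}(v_n)\le a_h(v)$. This proves the proposition, given Fact A1.1.

*Proof of Fact A1.1.* Steps 1 to 4 treat a single nonzero load $\ell=\sum_{i=1}^p\alpha_i\delta_{x_i}$, with distinct $x_i$. Since $\ker\ell\cap C_c^\infty(\Omega)$ is dense in $\ker\ell$, we may assume that $Y\subset C_c^\infty(\Omega)$. There are two small parameters, $r$ and then $\eta$. The constants $c,C>0$ are independent of both, while $C_r$ may depend on $r$.

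*Step 1: The joints and their loads.* Since $\Omega$ is open and connected, there is a smooth injective curve $\gamma:[-1,p+2]\to\Omega$ with $\gamma'\ne0$ and $\gamma(i)=x_i$ for $i=1,\dots,p$. Let $\Gamma$ be its image. Let $1/r$ be a large even integer, and put $n=(p+1)/r$ and $F=r^{-2}$. For $-1\le k\le n+1$, define

$$P_k=\gamma(kr)\quad(k\text{ even}),\qquad P_k=\gamma(kr)+r\gamma'(kr)^\perp\quad(k\text{ odd}),$$

where $\perp$ denotes rotation through a right angle. Each $x_i$ is one of the $P_k$.

Let $\ell^k$ be the part of $\ell$ carried by $P_0,\dots,P_k$. Let $\sigma_k\in\mathbb R$ be its total force and $\tau_k\in\mathbb R^2$ its first moment. Both are bounded. For $1\le k\le n$, set

$$M_k=\frac{F(P_{k-1}+P_k)+\tau_k}{2F+\sigma_k}=\frac{P_{k-1}+P_k}{2}+O(r^2), \tag{A1.1}$$

$$E_k=\ell^k+F\delta_{P_{k-1}}+F\delta_{P_k}-(2F+\sigma_k)\delta_{M_k}. \tag{A1.2}$$

The choice of $M_k$ makes $E_k$ balanced. Put $E_0=0$, $E_{n+1}=\ell$, and $c_k=E_{k+1}-E_k$ for $0\le k\le n$. Then

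$$\ell=\sum_{k=0}^nc_k. \tag{A1.3}$$

Each $c_k$ is balanced and has total variation at most $CF$. For $0<k<n$ the forces at $P_k$ cancel. Also $\ell^1=0$ and $\ell^n=\ell$. Hence $c_k$ is carried by the set of *joints* $Z_k$, where

$$Z_0=\{P_0,M_1,P_1\},\qquad Z_k=\{P_{k-1},M_k,M_{k+1},P_{k+1}\}\ \ (0<k<n),\qquad Z_n=\{P_{n-1},M_n,P_n\}.$$

The coefficients of $c_k$ at the points $M_j\in Z_k$ are nonzero.

*Step 2: The bodies.* Let $O_k$ be the barycenter of the triangle $P_{k-1}P_kP_{k+1}$. The $k$th *star* is the union of the *legs* $[O_k,P]$, $P\in Z_k$. For each leg, introduce coordinates by

$$x=P+\xi_1(O_k-P)+\xi_2(O_k-P)^\perp,$$

and consider the *wedge* $\{0<\xi_1\le1+\kappa,\ |\xi_2|\le\kappa\xi_1\}$.

We claim that there is a $\kappa>0$ such that, for all small $r$, wedges of different stars are disjoint. After a similarity of ratio comparable to $1/r$, any bounded number of consecutive stars is within $O(r)$ of a fixed model. In the model, $P_k=(k,0)$ for even $k$, $P_k=(k,1)$ for odd $k$, and $M_k$ is the midpoint of $[P_{k-1},P_k]$. The triangles of the model have disjoint interiors, and each leg, apart from its tip $P$, lies in the interior of its own triangle. Legs of different stars therefore meet only at a common tip, and at a nonzero angle. This persists under small perturbations that preserve the common tips. Stars whose indices differ by more than a fixed constant are separated because $\gamma$ is bi-Lipschitz. This proves the claim. By decreasing $\kappa$, we may also assume that each wedge is at distance at least $cr$ from the other joints of its star.

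Let $\delta=r^7$. The *body* $T_k$ is the image of the $k$th star under the homothety with center $O_k$ and ratio $1-\delta$. Its legs are the segments $\{\delta\le\xi_1\le1,\ \xi_2=0\}$.

Fix smooth functions $\zeta_1,\zeta_2,\zeta_3:\mathbb R\to[0,1]$ such that:

- $\zeta_1=1$ near $0$, and $\zeta_1$ is supported in $(-\kappa,\kappa)$;
- $\zeta_2=0$ on $(-\infty,1/4]$, and $\zeta_2=1$ on $[1/2,\infty)$;
- $\zeta_3=1$ on $(-\infty,1+\kappa/2]$, and $\zeta_3=0$ on $[1+\kappa,\infty)$.

Define

$$\chi_k=1-\prod_{P\in Z_k}\big(1-\zeta_1(\xi_2/\xi_1)\,\zeta_2(\xi_1/\delta)\,\zeta_3(\xi_1)\big),$$

with each factor written in the coordinates of its own leg. The $\chi_k$ are smooth and have disjoint supports, and $\chi_k=1$ near $T_k$. With $d_k=\operatorname{dist}(\cdot,Z_k)$, we have on $\operatorname{supp}\chi_k$

$$c\delta r\le d_k\le Cr,\qquad |\nabla\chi_k|\le Cd_k^{-1},\qquad|\nabla^2\chi_k|\le Cd_k^{-2}. \tag{A1.4}$$

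*Step 3: The reinforcement, and (i).* Let $T=\bigcup T_k$, and let $T^\eta$ be its $\eta$-neighborhood. Fix $\beta\in(1/3,1/s)$. Choose a smooth $g$, supported in $T^{2\eta}$, with $0\le g\le\eta^{-\beta}$ and $g=\eta^{-\beta}$ on $T^\eta$. Then $\|g\|_s^s\le C_r\eta^{1-\beta s}$.

Let $c_k'$ be the image of $c_k$ under the homothety of Step 2. It is balanced and is carried by the tips of $T_k$. By Hölder continuity,

$$|c_k(v)-c_k'(v)|\le CF(\delta r)^{1/2}\|v\|=Cr^2\|v\|. \tag{A1.5}$$

Let $v_\eta$ be the mollification of $v$ at scale $\eta$. Then

$$\|v-v_\eta\|_\infty\le C\eta^{1/2}\|v\|,\qquad |\nabla^2v_\eta(x)|^2\le C\eta^{-2}\int_{B(x,\eta)}|\nabla^2v|^2.$$

A disk of radius $\eta$ meets $T$ in length at most $C_r\eta$. Integrating along $T$ with respect to arc length therefore gives

$$\int_T|\nabla^2v_\eta|^2\le C_r\eta^{-1}\int_{T^\eta}|\nabla^2v|^2dx\le C_r\eta^{3\beta-1}a_g(v).$$

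Since $c_k'$ annihilates the affine Taylor polynomial of $v_\eta$ at $O_k$, Taylor's formula along the legs gives $|c_k'(v_\eta)|\le C_r\int_{T_k}|\nabla^2v_\eta|$. Combining these estimates with (A1.3), (A1.5) and $n\le C/r$, we obtain

$$|\ell(v)|\le(Cr+C_r\eta^{1/2})\|v\|+C_r\eta^{(3\beta-1)/2}a_g(v)^{1/2}. \tag{A1.6}$$

*Step 4: Proof of (ii).* Let $y\in Y$. By (A1.1) and (A1.2),

$$E_k(y)=\ell^k(y)-\sigma_ky(M_k)+F\,[\,y(P_{k-1})+y(P_k)-2y(M_k)\,]=O(1).$$

Fix $\varphi\in C_c^\infty(\mathbb R^2)$ with $\varphi(0)=1$. Take its support so small that the functions $\varphi((x-M_k)/r)$ have disjoint supports, which contain none of the $P_j$. Put

$$u(x)=y(x)+\sum_{k=1}^n\frac{E_k(y)}{2F+\sigma_k}\,\varphi\Big(\frac{x-M_k}{r}\Big).$$

The coefficients are $O(r^2)$, and the bumps cover an area $O(r)$. Thus $|\nabla^2u|\le C$ and $\|u-y\|^2\le Cr$. By construction, $E_k(u)=0$ for $1\le k\le n$. Also $E_{n+1}(u)=\ell(y)=0$. Hence $c_k(u)=0$ for every $k$.

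Let $L_k$ be the affine interpolant of $u$ at the following three points:

- $P_{k-1},M_k,P_{k+1}$, if $0<k<n$;
- $P_0,P_1,O_0$, if $k=0$;
- $P_{n-1},P_n,O_n$, if $k=n$.

Since $c_k(L_k-u)=0$, the functions $L_k$ and $u$ also agree at the one remaining point of $Z_k$. The interpolation triangles are uniformly nondegenerate and have diameter $O(r)$. Consequently, on $\operatorname{supp}\chi_k$,

$$|\nabla(L_k-u)|\le Cr,\qquad |L_k-u|\le Cr\,d_k.$$

Define $\tilde y=u+\sum_k\chi_k(L_k-u)$. By (A1.4), $|\nabla^2(\chi_k(L_k-u))|\le Cr/d_k$. The square of this bound has integral at most $Cr^2\log(1/\delta)$ over $\operatorname{supp}\chi_k$. Summing over $k$ yields

$$\|\tilde y-y\|^2\le Cr\log(1/r). \tag{A1.7}$$

The function $\tilde y$ does not depend on $\eta$, and it is affine near each $T_k$. Hence $a_g(\tilde y)=0$ for small $\eta$. Choosing first $r$ and then $\eta$ small, we obtain Fact A1.1 for one load from (A1.6) and (A1.7).

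*Step 5: Several loads.* We use induction on $J$. Let $W'$ be the common kernel of $\ell_1,\dots,\ell_{J-1}$. If $\ell_J$ vanishes on $W'$, it is a linear combination of the other loads, and the induction hypothesis suffices.

Otherwise choose $z\in W'$ with $\ell_J(z)=1$. Apply the induction hypothesis to $Y\cup\{z\}$ with a small tolerance $t$, obtaining $g'$ and functions $\tilde y,\tilde z$. The functions

$$y'=\tilde y-\frac{\ell_J(\tilde y)}{\ell_J(\tilde z)}\,\tilde z$$

lie in $\ker\ell_J$ and satisfy $\|y'-y\|^2+a_{g'}(y')\le Ct$. Now apply the one load case to $\ell_J$ and these $y'$, with tolerance $t/(1+\|g'\|_\infty^3)$. This gives $g''$ and functions $y''$, with

$$a_{g'}(y'')\le2a_{g'}(y')+2\|g'\|_\infty^3\|y''-y'\|^2\le Ct.$$

Put $g=g'+g''$, and let $\Gamma$ be the union of the two compact sets. Since

$$\max(a_{g'},a_{g''})\le a_g\le4(a_{g'}+a_{g''}),$$

all the requirements hold when $t$ is small. No separation between the chains is needed. □

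### A2. Proof of Proposition 4.2

Choose distinct points $p_1,\dots,p_J\in D(h)$, and let $n$ be so large that the closed disks $\bar B(p_j,2/n)$ are disjoint and lie in $D(h)$. Choose $z_j\in C_c^\infty(B(p_j,1/n))$ with $\|z_j\|=1$. The $z_j$ are orthonormal, and they tend weakly to zero as $n\to\infty$. Choose $\psi_j\in C_c^\infty(B(p_j,2/n))$ with $0\le\psi_j\le1$ and $\psi_j=1$ on $B(p_j,1/n)$. Put

$$\hat h_n^\theta=h+\sum_j(\theta_j^{1/3}-1)\psi_j.$$

Then

$$a_{\hat h_n^\theta}(z_j,v)=\theta_j\langle z_j,v\rangle\qquad\forall v\in V. \tag{A2.1}$$

By density, there are balanced loads $\ell_j$ within $1/n$ of $\langle z_j-u_j,\cdot\rangle$ in $V'$. Let $W_n$ be their common kernel.

Let $\theta^n\to\theta$, and abbreviate $a_{\hat h_n^{\theta^n}}$ to $a^n$. We verify the hypotheses of Proposition 3.2 for $a^n$ restricted to $W_n$, with limit

$$q(v)=a_h(v)+\sum_j\theta_j\langle u_j,v\rangle^2.$$

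Suppose that $v_n\in W_n$ and $v_n\rightharpoonup v$. Then $t_j=\langle z_j,v_n\rangle\to\langle u_j,v\rangle$, and $v_n'=v_n-\sum t_jz_j\rightharpoonup v$. By (A2.1),

$$a^n(v_n)=a^n(v_n')+\sum_j\theta_j^nt_j^2\ge a_h(v_n')+\sum_j\theta_j^nt_j^2.$$

This gives (i).

Next let $v\in V$. The matrix $(\ell_i(z_j))$ tends to the identity, and $\ell_i(v)\to-\langle u_i,v\rangle$. Hence there are numbers $t_j\to\langle u_j,v\rangle$ such that $v_n=v+\sum t_jz_j\in W_n$. We have $v_n\rightharpoonup v$. By (A2.1) and dominated convergence,

$$a^n(v_n)=a^n(v)+2\sum_j\theta_j^nt_j\langle z_j,v\rangle+\sum_j\theta^n_jt_j^2\to q(v).$$

This gives (ii).

Since $[1,3]^J$ is compact and $G^\theta$ is continuous in $\theta$, it follows that $G_{\hat h_n^\theta,W_n}\to G^\theta$ uniformly in $\theta$, in a metric for the weak topology. Taking $\theta=(1,\dots,1)$ proves a).

For fixed $n$, Proposition 4.1 supplies functions $g_i$, independent of $\theta$, with $\|g_i\|_s\to0$ and $G_{\hat h_n^\theta+g_i}\to G_{\hat h_n^\theta,W_n}$. By the same compactness argument, this convergence is uniform in $\theta$. Thus b) holds with $h_n^\theta=\hat h_n^\theta+g_{i(n)}$ and $i(n)$ large enough. □

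### A3. Proof of Theorem 4.1

The first assertion is contained in Proposition 3.1. For the converse we need to add mass without adding stiffness.

**Fact A3.1:** Let $m=dx+\sum t_i\delta_{p_i}$ be a finite sum, with $t_i>0$ and $p_i\in\Omega$. Let $0\le\varphi\in C_c^\infty(\mathbb R^2)$ have integral 1, and put $h_\rho=1+\sum t_i\rho^{-2}\varphi((x-p_i)/\rho)$. Then $h_\rho\,dx\to m$ weak\* as $\rho\to0$. Moreover $(A_{h_\rho}+R)^{-1}\to(I+R)^{-1}$ strongly, for every bounded self-adjoint $R\ge0$. □

*Proof.* The convergence of the measures is clear. Functions that are affine near each $p_i$ are dense in $V$. Indeed, replacing a smooth function by its affine Taylor polynomial near $p_i$, with a cutoff at scale $\rho$, changes it by $O(\rho)$ in $V$. For such a function $v$ we have $(A_{h_\rho}+R)v=(I+R)v$ when $\rho$ is small. The inverses are contractions, and they eventually agree at each point of a dense set. □

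Let $R\ge0$ have finite rank, and write $R=\sum u_j\otimes u_j$. By Proposition 4.2 b), the pair $((A_{h_\rho}+R)^{-1},h_\rho\,dx)$ is a limit of designs in $\mathcal H$. By Fact A3.1 and metrizability, so is $((I+R)^{-1},m)$.

It remains to see that such pairs are dense. Every measure $m\ge dx$ is a weak\* limit of measures of the same weight that have the form in Fact A3.1. Given $0\le G\le I$, let $\Pi_n$ be finite rank orthogonal projections increasing to $I$, and put

$$G_n=\Pi_n\big((1-\tfrac1n)G+\tfrac1nI\big)\Pi_n+I-\Pi_n.$$

Then $G_n\to G$ strongly, and $G_n^{-1}-I$ is nonnegative and of finite rank. A diagonal choice proves the converse. If $m=dx$, no point masses are needed, and Proposition 4.2 b) with $h=1$ gives convergence in $L^s$. □

### A4. Proof of Theorem 4.2

We first record the effect of springs on the spectrum. For $h\in\mathcal H$, let $y_k$ be $b_h$-orthonormal eigenfunctions with eigenvalues $\lambda_k=\lambda^k(h)$. Put $z_k=B_h^{1/2}y_k$ and $e_k=B_hy_k$. Since $K(h)$ is injective, the $z_k$ form an orthonormal basis of $V$.

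Let $(\rho_{ik})$ be a finite symmetric nonnegative definite matrix, and let $R=\sum\rho_{ik}\,e_i\otimes e_k$. Then $(A_h+R)y_k=\lambda_ke_k+\sum_i\rho_{ik}e_i$. Consequently, in the basis $(z_k)$,

$$K\big((A_h+R)^{-1},h\,dx\big)\ \text{ has the matrix }\ (\lambda_k\delta_{ik}+\rho_{ik})^{-1}. \tag{A4.1}$$

**Fact A4.1:** Suppose that $h\in\mathcal H$ and $\lambda^k(h)<\mu_k$ for $k\le N$. Then for every $\varepsilon>0$ there is an $h'\in\mathcal H$ with $\|h'-h\|_s<\varepsilon$, $\lambda^k(h')=\mu_k$ for $k\le N$, and $\lambda^{N+1}(h')>\mu_N$. □

*Proof.* Let $S_0=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ and $S_1=\operatorname{diag}(\mu_1,\dots,\mu_N)$. Let $\xi_j$ run through the coordinate vectors of $\mathbb R^N$ and their pairwise sums and differences. The matrices $\xi_j\xi_j^T$ span the symmetric matrices.

We can write $S_1-S_0=2\sum\omega_j\xi_j\xi_j^T$ with all $\omega_j>0$, by giving the sums and differences one small common coefficient. Hence there are affine functions $\theta_j$ of the symmetric matrix $S$ such that $\theta_j(S_1)=2$ and

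$$S-S_0=\sum_j\theta_j(S)\,\omega_j\xi_j\xi_j^T.$$

Let $\mathcal B$ be a closed ball about $S_1$, of radius less than $1/4$ in the operator norm, on which $1\le\theta_j\le3$.

Apply Proposition 4.2 b) to the vectors $u_j=\omega_j^{1/2}\sum_k(\xi_j)_ke_k$, with parameters $\theta_j(S)$. Include also, with parameter 1, the finitely many vectors $(\mu_N+1-\lambda_k)^{1/2}e_k$ for which $k>N$ and $\lambda_k<\mu_N+1$. We obtain designs $h_n^S$ depending continuously on $S\in\mathcal B$. By Proposition 3.1 and (A4.1), $K(h_n^S)$ converges in norm, uniformly on $\mathcal B$, to the operator with matrix

$$S^{-1}\oplus\operatorname{diag}\big(1/\max(\lambda_k,\mu_N+1)\big)_{k>N}.$$

For large $n$, the spectral projection of $K(h_n^S)$ for the eigenvalues above $1/(\mu_N+1/2)$ therefore has rank $N$. It is continuous in $S$, and it converges uniformly to the projection onto the span of $z_1,\dots,z_N$. Apply it to $z_1,\dots,z_N$ and orthonormalize by the Gram-Schmidt process. Let $\Phi_n(S)$ be the inverse of the matrix of $K(h_n^S)$ in the resulting basis of its range.

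The matrix $\Phi_n(S)$ is symmetric, with eigenvalues $\lambda^1(h_n^S),\dots,\lambda^N(h_n^S)$. The map $\Phi_n$ is continuous, and $\Phi_n(S)\to S$ uniformly on $\mathcal B$. For large $n$, the map $S\mapsto S_1+S-\Phi_n(S)$ thus sends $\mathcal B$ into itself. At a fixed point, which exists by Brouwer's theorem, $\Phi_n(S)=S_1$. Take $h'=h_n^S$. □

To prove a), let $m$ solve (4.1), and let $t>1$. Then $\lambda^k(I,tm)<\mu_k$ for $k\le N$. By Theorem 4.1 and Proposition 3.1, there is an $h\in\mathcal H$ that satisfies the same strict inequalities and has weight arbitrarily close to $t\,m(\bar\Omega)$. Take $t$ close to 1 and apply Fact A4.1.

For b), note that $\lambda^k(I,h\,dx)\le\lambda^k(h)$ for every design, because $G_h\le I$. If $h$ is feasible in (2.3), then $h\,dx$ is feasible in (4.1), so $f(h)\ge w$. Together with a), this proves b).

For c), let $m=dx+m'$ solve (4.1), and let $y_1,\dots,y_N$ be the first eigenfunctions of the uniform plate with mass $m$. Define the continuous map

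$$\Psi(x)=(y_i(x)y_k(x))_{i\le k}\in\mathbb R^{N(N+1)/2}.$$

By Carathéodory's theorem, some finite sum of point masses has the same total mass as $m'$ and gives $\Psi$ the same integral. Among nonnegative masses at those points that give $\Psi$ this integral, minimize the total mass. This linear program has a basic optimal solution $m''$, with at most $N(N+1)/2$ atoms.

The integral of $v^2$ is the same for $dx+m''$ as for $m$, whenever $v$ lies in the span of $y_1,\dots,y_N$. By the min-max principle, $dx+m''$ is feasible in (4.1). It is no heavier than $m$, so it is optimal. □

### A5. Proof of Theorem 4.3

*Necessity.* Let $h$ be a nonuniform design, and let $t\ge1$. By the min-max principle, $\lambda^k(h)$ is at least the $k$th eigenvalue in Theorem 3.1 for $\sigma=\min(h,t)^3$ and $b=h$. By dominated convergence,

$$\int_\Omega(b/\sigma)^{1/2}dx\to\int_\Omega h^{-1}dx<|\Omega|\qquad\text{as }t\to\infty.$$

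Thus (3.3) implies (4.2).

*Sufficiency, and part b).* By Theorem 4.2 b), no design with spectrum $(\mu_k)$ has weight less than $w=w(\mu_1,\dots,\mu_N)$. We construct one in $L^s$ with weight arbitrarily close to $w$. It is necessarily nonuniform, by (3.3) and (4.2).

The construction raises the eigenvalues toward their targets in infinitely many stages. At each stage part of the plate is left uniform, to keep the high eigenvalues below their targets. Choose $\omega\in(0,|\Omega|)$ with $\liminf\mu_k/k^2>(4\pi/\omega)^2$. By (3.3), for every open $D\subset\Omega$ with $|D|>\omega$ and every integer $J\ge0$,

$$\Lambda^{k+J}(D)<\mu_k\quad\text{for all large }k. \tag{A5.1}$$

Call $h\in\mathcal H$ *subcritical* if $|D(h)|>\omega$ and $\lambda^k(h)<\mu_k$ for all $k$.

**Fact A5.1:** Suppose that $h_n\in\mathcal H$ converges to $(G,m)$, and that $\lambda^k(G,m)<\mu_k$ for all $k$. Suppose also that $h_n=1$ on a fixed open set $D\subset\Omega$ with $|D|>\omega$. Then $h_n$ is subcritical for large $n$. □

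*Proof.* By the min-max principle, $\lambda^k(h_n)\le\Lambda^k(D)$. So (A5.1) covers all but finitely many $k$, independently of $n$. Proposition 3.1 covers the rest. □

**Fact A5.2:** Let $h$ be subcritical, with $z_k$ as in A4. Let $(\lambda_k')$ be nondecreasing, with $\lambda^k(h)\le\lambda_k'<\mu_k$ for all $k$ and $\lambda_k'=\lambda^k(h)$ for large $k$. Define $K'$ by $K'z_k=z_k/\lambda_k'$. Then there are subcritical designs $h'\ge h$ for which $\|h'-h\|_s$ and $\|K(h')-K'\|$ are arbitrarily small. □

*Proof.* Let $R=\sum(\lambda_k'-\lambda^k(h))\,e_k\otimes e_k$, and let $J$ be its rank. By (A4.1) and Proposition 4.2 a), there are subspaces $W_n$ such that $K(G_{h,W_n},h\,dx)\to K'$ in norm. Each has codimension at most $J$, so

$$\lambda^k(G_{h,W_n},h\,dx)\le\lambda^{k+J}(h)\le\Lambda^{k+J}(D(h)).$$

By (A5.1), the left side is below $\mu_k$ for all large $k$, independently of $n$. By convergence, it is below $\mu_k$ for all $k$ once $n$ is large.

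Fix such an $n$, and apply Proposition 4.1 to $W_n$. Since $\Gamma$ is compact and has area zero, it has a closed neighborhood $U$ with $|D(h)\setminus U|>\omega$. For large $i$, the designs $h+g_i$ equal 1 on $D(h)\setminus U$. They converge to $(G_{h,W_n},h\,dx)$, so Fact A5.1 and Proposition 3.1 complete the proof. □

*The initial design.* Let $\varepsilon>0$, and let $m$ solve (4.1). For $t>1$ we have $\lambda^k(I,tm)<\mu_k$ for all $k$. For $k>N$ this follows from $\lambda^k(I,m)\le\lambda^k(1)\le\mu_k$.

Every measure $m'\ge dx$ satisfies $\lambda^k(I,m')\le\lambda^k(1)$. By (A5.1) with $D=\Omega$, the right side is below $\mu_k$ for all large $k$. Approximating $tm$, with $t$ close to 1, we therefore find an $m'$ of the form in Fact A3.1 such that

$$m'(\bar\Omega)<w+\varepsilon,\qquad\lambda^k(I,m')<\mu_k\quad\text{for all }k.$$

Apply Facts A3.1 and A5.1, with $D$ the complement in $\Omega$ of small closed disks about the atoms. We obtain a subcritical $h_0$ with $f(h_0)<w+\varepsilon$.

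*The iteration.* Let $(v_j)$ be a dense sequence in $V$, and put $N_0=0$. We construct subcritical designs $h_0\le h_1\le\cdots$ and integers $N_1<N_2<\cdots$, with $\mu_{N_i}<\mu_{N_i+1}$, such that for $i\ge1$:

(a) $\|h_i-h_{i-1}\|_s<2^{-i}\varepsilon$;

(b) $\lambda^k(h_i)>\mu_k-1/i$ for $k\le N_i$;

(c) for $1\le j\le i$, we have $\lambda^{N_j+1}(h_i)>\mu_{N_j}$, and $v_j$ is at distance less than $1/j$ from the span of the first $N_j$ eigenvectors of $K(h_i)$.

The span in (c) is well defined, because $\lambda^{N_j}(h_i)<\mu_{N_j}<\lambda^{N_j+1}(h_i)$.

Given $h_{i-1}$, let $(z_k)$ be an orthonormal basis of eigenvectors of $K(h_{i-1})$, as in A4. Since $\mu_k\to\infty$, we can choose $N_i>N_{i-1}$ so that $\mu_{N_i}<\mu_{N_i+1}$ and $v_i$ is at distance less than $1/i$ from the span of $z_1,\dots,z_{N_i}$. Choose $0<t<\min(1/i,\ \mu_{N_i+1}-\mu_{N_i})$, and put

$$\lambda_k'=\max\big(\lambda^k(h_{i-1}),\ \mu_{\min(k,N_i+1)}-t\big).$$

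This sequence satisfies the hypotheses of Fact A5.2. The operator $K'$ has the same eigenvectors as $K(h_{i-1})$, in the same order, and so it has properties (b) and (c). These properties consist of finitely many strict inequalities, and the spans in (c) are separated by spectral gaps. They therefore persist under small perturbations in norm. Fact A5.2 now supplies $h_i$.

*The limit.* By (a), $h_i$ increases to a design $h\in L^s$, with $h_i\to h$ in $L^s$ and $f(h)\le w+C\varepsilon$. If $u_i\rightharpoonup u$, then $\liminf a_{h_i}(u_i)\ge a_{h_j}(u)$ for every $j$. By monotone convergence, $a_{h_j}(u)$ increases to $a_h(u)$. Thus Proposition 3.2 applies, with constant sequences in (ii), and gives $G_{h_i}\to G_h$. Hence $K(h_i)\to K(h)$ in norm. Subcriticality and (b) imply that

$$\lambda^k(h)=\mu_k\qquad\text{for every }k.$$

Since $\mu_{N_j}<\mu_{N_j+1}$, the spectral projections in (c) converge as well. So $v_j$ is within distance $1/j$ of the span of the first $N_j$ eigenvectors of $K(h)$. Every tail of $(v_j)$ is dense, and therefore the eigenvectors of $K(h)$ with nonzero eigenvalue span a dense subspace of $V$.

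Finally, $\|B_h^{1/2}v\|^2=b_h(v,v)$ for $v\in V$. It follows that every $v\in V$ can be approximated in $L^2(\Omega,h\,dx)$ by linear combinations of eigenfunctions of (2.2). Since $V$ is dense in $L^2(\Omega,h\,dx)$, the design $h$ has spectrum $(\mu_k)$. □
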